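# Sharp asymptotics for the marginal counts of a nearest neighbour estimator for mutual information

Claude

*Autonomous unpublished manuscript*

The mutual information estimator of Kraskov, Stögbauer and Grassberger is built from counts of neighbouring observations in two marginal spaces, $\mathbb R^m$ and $\mathbb R^n$. Evans (2008) showed that the expected count in the first space is $\Omega(N^{n/(m+n)})$ when the two vectors are independent and satisfy positive density conditions. Assuming that each coordinate is continuously distributed, we extend this bound to every joint law that is not singular. We give a necessary and sufficient condition, on the laws of the first vector and of the integer part of the second, for an upper bound of the same order to hold for all compatible joint laws, and under this condition we find the exact limit. For independent vectors whose generalized dimensions exist and are positive and finite, we determine the growth exponent. Finally, for a joint density in $L^{1+\eta}$ with a finite moment of order $\eta>0$, we show that a randomized algorithm reproduces the estimator with root mean square error $o(N^{-1/2})$ in time $\mathcal O(N\log N)$, in any fixed dimension.

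**Keywords: mutual information; nearest neighbour counts; generalized dimensions; range counting**

## 1. Introduction

Mutual information is widely used to rank candidate sets of explanatory variables by the strength of their relationship with a response. For random vectors $X\in\mathbb R^m$ and $Y\in\mathbb R^n$ with joint density $f$ and marginal densities $f_X$ and $f_Y$, it is given by

$$I(X,Y)=\mathcal E\left(\log\frac{f(X,Y)}{f_X(X)f_Y(Y)}\right).\tag{1.1}$$

Given $N$ independent observations of $Z=(X,Y)$, the estimator of Kraskov *et al.* (2004) finds the $k$th nearest neighbour of each observation in the joint space, and then counts nearby observations in each marginal space. A search over candidate sets repeats this computation many times, so the size of the counts matters.

Let $k_x$ be the rank of the $k$th joint neighbour when distances are measured in the $X$-space alone, and write

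$$d=m+n,\qquad \alpha=n/d,\qquad \gamma=m/d=1-\alpha .$$

Evans (2008, theorem 3.1) proved that $\mathcal E(k_x)=\Omega(N^\alpha)$ for fixed $k$, provided that $X$ and $Y$ are independent and both satisfy a *positive density condition*. This condition requires the probability of a small ball centred in the support to be uniformly comparable with its volume. His experiments suggest the same exponent for correlated Gaussian vectors, which satisfy neither hypothesis.

In this paper, we remove both hypotheses and study the formula

$$\lim_{N\to\infty}\frac{\mathcal E(k_x)}{N^\alpha}=\Big(1-\frac\alpha2\Big)\frac{\Gamma(k+\gamma)}{\Gamma(k)}\iint f_X(x)f(x,y)^\alpha\,\mathrm dx\,\mathrm dy .\tag{1.2}$$

We assume throughout that every coordinate of $Z$ has a continuous distribution function, so that ties have probability zero. When densities do not exist, $f$ and $f_X$ refer to the absolutely continuous parts.

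Theorem 3.1 shows that the right-hand side of (1.2) is always an asymptotic lower bound. Now fix the laws of $X$ and of the integer part of $Y$. The theorem also shows that (1.2) holds with a finite limit for every compatible joint law if and only if $X$ has a density and the integral is finite for every such law. For bounded $Y$, this is the condition that $X$ has a density in $L^{1+\alpha}$. In §4, we find the exponent that replaces $\alpha$ for independent vectors with positive, finite generalized dimensions. In §5, we use the size of the counts to approximate the estimator quickly.

The conditional binomial law of the counts underlies the error analyses of Gao *et al.* (2018) and Zhao & Lai (2020), which concern smooth densities. The closest recent work is that of Gorle & Weissman (2026), who obtain limit distributions of the counts for a family of Gaussian channels with $m=n$. Limits resembling (1.2) are known for moments of nearest neighbour *distances* (Evans *et al.* 2002; Penrose & Yukich 2011). As Penrose & Yukich emphasize, a limit in distribution need not give the limit of the expectation. Our local calculation is of the standard kind, and the main work lies in finding exactly when the counts are uniformly integrable throughout a class of joint laws.

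## 2. Estimation

### (*a*) *Distributions and densities*

All distances use the $\ell^\infty$ norm, and $|A|$ denotes Lebesgue measure. Let $\mu$ and $\nu$ be the laws of $Z$ and $X$, and let $f$ and $g$ be the densities of their absolutely continuous parts. For $z=(x,y)$, let $\omega_z(r)$, $\omega_x(r)$ and $\omega_y(r)$ be the probabilities of the balls $B_z(r)$, $B_x(r)$ and $B_y(r)$ under the laws of $Z$, $X$ and $Y$. These are continuous in $r$.

We call $z$ *regular* if $f(z)$ and $g(x)$ are positive and finite, $\omega_x(r)\sim g(x)(2r)^m$ as $r\to0$, and the total variation of $\mu(\mathrm dz')-f(z)\,\mathrm dz'$ on $B_z(r)$ is $o(r^d)$. We use two consequences of the differentiation theorems for measures (Rudin 1987, ch. 7). First, almost every point is regular with respect to the absolutely continuous part of $\mu$. Second, $\omega_z(r)/r^d\to\infty$ almost everywhere with respect to the singular part of $\mu$, and likewise $\omega_x(r)/r^m\to\infty$ for the singular part of $\nu$. Define

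$$J(\mu)=\iint g(x)f(x,y)^\alpha\,\mathrm dx\,\mathrm dy=\int_{z\text{ regular}}g(x)f(z)^{-\gamma}\,\mu(\mathrm dz).\tag{2.1}$$

Thus $J(\mu)\in[0,\infty]$, and $J(\mu)=0$ if and only if $\mu$ is singular.

### (*b*) *Marginal counts*

Let $Z_{i(k)}$ be the $k$th nearest neighbour of $Z_i$ in the sample $Z_1,\dots,Z_N$. Put $\rho_i=\|Z_{i(k)}-Z_i\|$ and $\sigma_i=\|X_{i(k)}-X_i\|$, and define

$$k_x(i)=\#\{j\ne i:\|X_j-X_i\|\le\sigma_i\},\qquad K_x(i)=1+\#\{j\ne i:\|X_j-X_i\|<\rho_i\}.$$

Almost surely, $1\le k_x(i)\le K_x(i)$. The counts $k_y(i)$ and $K_y(i)$ are defined symmetrically. With $\psi$ denoting the digamma function, the estimator considered by Evans (2008) is

$$\hat I=\psi(k)+\psi(N)-\frac1N\sum_{i=1}^N\big(\psi(k_x(i))+\psi(k_y(i))\big).\tag{2.2}$$

The first estimator of Kraskov *et al.* (2004) uses $K_x$ and $K_y$ instead. We treat both counts, and omit the index when $i=1$.

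### (*c*) *Balls of fixed probability measure*

The variable $W=\omega_Z(\rho)$ is independent of $Z$ and has the beta distribution with parameters $k$ and $N-k$. If $b$ denotes its density then, given $Z=z$, the $k$th neighbour has law

$$b\big(\omega_z(\|z'-z\|)\big)\,\mu(\mathrm dz').\tag{2.3}$$

For $0<t<1$, define

$$r_t(z)=\sup\{r:\omega_z(r)\le t\},\qquad F(t)=\int\omega_x(r_t(z))\,\mu(\mathrm dz).$$

The function $r_t$ is positive and Lipschitz, and $\omega_z(r_t(z))=t$. It tends to zero as $t\to0$ at every point of the support of $\mu$. Because $\omega_z$ takes only countably many values on its intervals of constancy, $\rho=r_W(Z)$ almost surely. Hence $\mathcal E(\omega_X(\rho))=\mathcal E(F(W))$.

**Lemma 2.1.** *For $1\le k<N$,*

$$|\mathcal E(K_x)-N\mathcal E(F(W))|\le2k+1,\qquad|\mathcal E(k_x)-N\mathcal E(\omega_X(\sigma))|\le2k+1 .$$

*If $X$ and $Y$ are independent, then $\mathcal E(\omega_X(\sigma))\ge\frac12\mathcal E(F(W))$.*

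*Proof.* Given $Z$ and its $k$ nearest neighbours, the other $N-k-1$ points are independent, with law $\mu$ conditioned on the complement of $B_Z(\rho)$. For $r=\rho$ or $r=\sigma$, the number of them in $B_X(r)\times\mathbb R^n$ is binomial. Its success probability $\pi$ satisfies $\omega_X(r)=w+(1-W)\pi$ for some $0\le w\le W$, so

$$|\pi-\omega_X(r)|\le W.\tag{2.4}$$

The remaining points contribute between $0$ and $k+1$ to either count. Since $N\mathcal E(W)=k$, the first two inequalities follow.

The last assertion is essentially an observation of Evans (2008). We integrate against (2.3). Where $\|x'-x\|\ge\|y'-y\|$, we have $\sigma=\rho$. On the remaining region, fix $y'$ and put $r=\|y'-y\|$. The weight in (2.3) does not then depend on $x'$, and

$$\int_{B_x(r)}\omega_x(\|x'-x\|)\,\nu(\mathrm dx')=\tfrac12\omega_x(r)^2=\tfrac12\int_{B_x(r)}\omega_x(r)\,\nu(\mathrm dx').\qquad\blacksquare$$

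Put $a_k=\Gamma(k+\gamma)/\Gamma(k)$ and $c_k=(1-\alpha/2)a_k$. If $W_*$ has the beta distribution with parameters $k+\gamma$ and $N-k$, then

$$N\mathcal E(F(W))=a_k\frac{N\,\Gamma(N)}{\Gamma(N+\gamma)}\,\mathcal E\big(W_*^{-\gamma}F(W_*)\big).\tag{2.5}$$

The fraction is asymptotic to $N^\alpha$, and $W_*\to0$ in probability whenever $k=o(N)$. We therefore need the behaviour of $t^{-\gamma}F(t)$ as $t\to0$.

The next lemma uses the cone argument of Stone (1977). Its first inequality is well known; see Györfi *et al.* (2026) for a recent use of balls of fixed probability.

**Lemma 2.2.** *For all $z'\in\mathbb R^d$, $x'\in\mathbb R^m$ and $u\in\mathbb Z^n$, with integer parts taken coordinatewise,*

$$\mu\{z:\|z-z'\|\le r_t(z)\}\le2^dt,\tag{2.6}$$

$$\mu\{z:\lfloor y\rfloor=u,\ r_t(z)\ge1,\ \|x-x'\|\le r_t(z)\}\le2^mt.\tag{2.7}$$

*Proof.* Let $A$ be the part of the set in (2.7) for which $x-x'$ lies in a given closed orthant. Suppose that $z_1,z_2\in A$ and $\|x_2-x'\|\le\|x_1-x'\|$. Then $\|x_2-x_1\|\le\|x_1-x'\|\le r_t(z_1)$ and $\|y_2-y_1\|\le1\le r_t(z_1)$. All such $z_2$ therefore lie in $B_{z_1}(r_t(z_1))$, which has probability $t$. Letting $\|x_1-x'\|$ attain or approach its supremum over $A$ gives $\mu(A)\le t$. There are $2^m$ orthants, which proves (2.7). The same argument with the $2^d$ orthants at $z'$ proves (2.6). ∎

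### (*d*) *The local limit*

**Lemma 2.3.** *Fix $k$ and a regular point $z$. Conditionally on $Z=z$,*

$$N^\gamma\big(\omega_x(\rho),\omega_x(\sigma)\big)\to g(x)f(z)^{-\gamma}G^\gamma\,(1,V)$$

*in distribution. Here $G$ has the gamma distribution with shape $k$ and scale one. The variable $V$ is independent of $G$, equals one with probability $\gamma$, and is otherwise uniform on $(0,1)$. In particular, $\mathcal E(G^\gamma)=a_k$ and $\mathcal E(G^\gamma V)=c_k$.*

*Proof.* In (2.3), substitute $w=2(Nf(z))^{1/d}(z'-z)$. On bounded sets, the image of $N\mu$ converges in total variation to $2^{-d}\,\mathrm dw$, and $N\omega_z(\|z'-z\|)\to\|w\|^d$ uniformly. The rescaled neighbour therefore converges in distribution to a vector $U=(U_x,U_y)$ with probability density

$$2^{-d}\|w\|^{d(k-1)}\mathrm e^{-\|w\|^d}/\Gamma(k).$$

Since $\omega_x(r)\sim g(x)(2r)^m$, the required limit is $g(x)f(z)^{-\gamma}(\|U\|^m,\|U_x\|^m)$.

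Now $G=\|U\|^d$ has the stated law, and is independent of $U/\|U\|$, which is uniform on the surface of $[-1,1]^d$. The ratio $V=(\|U_x\|/\|U\|)^m$ equals one on $2m$ of the $2d$ faces, and is uniformly distributed on each of the others. ∎

## 3. Marginal counts obey an exact power law

Let $p=(p_u)$ be a probability distribution on $\mathbb Z^n$. We write $\mathcal C(\nu,p)$ for the class of joint laws, with continuously distributed coordinates, under which $X$ has law $\nu$ and $\lfloor Y\rfloor$ has law $p$. The dependence between $X$ and $Y$ is unrestricted, and the joint law may have a singular part.

**Theorem 3.1.** *Let $k$ be fixed in parts (i)–(iii).*

*(i) For every $\mu$,*

$$\liminf_{N\to\infty}N^{-\alpha}\mathcal E(k_x)\ge c_kJ(\mu).$$

*In particular, $\mathcal E(k_x)=\Omega(N^\alpha)$ whenever $\mu$ is not singular.*

*(ii) For given $\nu$ and $p$, the following are equivalent.*

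- (A) *$\mathcal E(k_x)=\mathcal O(N^\alpha)$ for every $\mu\in\mathcal C(\nu,p)$.*
- (B) *$\nu$ has a density, and $J(\mu)<\infty$ for every $\mu\in\mathcal C(\nu,p)$.*
- (C) *$N^{-\alpha}\mathcal E(k_x)\to c_kJ(\mu)<\infty$ for every $\mu\in\mathcal C(\nu,p)$.*

*(iii) If* (A) *and* (C) *are restricted to laws under which $X$ and $Y$ are independent, each is equivalent to*

- (B′) *$\nu$ has a density $g\in L^{1+\alpha}$, and $\sum_up_u^\alpha<\infty$.*

*(iv) Let $\mu\in\mathcal C(\nu,p)$. Suppose that* (B) *holds, or that $X$ and $Y$ are independent and* (B′) *holds. Then, for a constant $C$ depending only on $\nu$ and $p$,*

$$\mathcal E(k_x)\le\mathcal E(K_x)\le CN^\alpha k^\gamma\quad\text{for all}\quad1\le k<N,$$

*and $\mathcal E(K_x)/(a_kN^\alpha)\to J(\mu)$ along every sequence $k=o(N)$.*

*Proof.* Part (i) follows from lemmas 2.1 and 2.3, equation (2.1) and Fatou's lemma. For the remaining parts, put

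$$\xi_t(z)=\frac{\omega_x(r_t(z))}{t^\gamma}=\frac{\omega_x(r_t(z))}{\omega_z(r_t(z))^\gamma},\qquad\text{so that}\qquad t^{-\gamma}F(t)=\int\xi_t\,\mathrm d\mu .$$

*Step 1: necessity.* Clearly (C) implies (A). Let $\mu_0\in\mathcal C(\nu,p)$ be the law under which $Y$ is independent of $X$ and has density $p_{\lfloor y\rfloor}\le1$. For this law, with $r=r_t(z)$, the identity $n\gamma=m\alpha$ gives

$$\xi_t(z)=\omega_x(r)^\alpha\omega_y(r)^{-\gamma}\ge\big(\omega_x(r)/(2r)^m\big)^\alpha .$$

If $\nu$ has a singular part, the right-hand side tends to infinity on a set of positive probability. Then $t^{-\gamma}F(t)\to\infty$ by Fatou's lemma, and $N^{-\alpha}\mathcal E(k_x)\to\infty$ by (2.5) and lemma 2.1. Either version of (A) therefore forces $\nu$ to have a density.

By part (i), (A) now implies (B). Since $J(\mu_0)=\sum_up_u^\alpha\int g^{1+\alpha}$, the restricted version of (A) implies (B′). The same identity shows that (B) implies (B′).

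From now on we assume the hypotheses of part (iv). We call the second alternative there the *independent case*.

*Step 2: allocations.* An *allocation* is a family $h=(h_u)_{u\in\mathbb Z^n}$ of non-negative measurable functions on $\mathbb R^m$ such that

$$\sum_uh_u\le1\qquad\text{and}\qquad\int h_u\,\mathrm d\nu\le p_u\quad\text{for all }u.$$

In the independent case, we also require $h_u\le p_u$ pointwise. Define

$$\|h\|_1=\sum_u\int h_u\,\mathrm d\nu,\qquad\Phi(h)=\sum_u\int(gh_u)^\alpha\,\mathrm d\nu,\qquad\Psi(\delta)=\sup_{\|h\|_1\le\delta}\Phi(h),$$

where the supremum is over allocations. We claim that

$$\lim_{\delta\to0}\Psi(\delta)=0\qquad\text{and}\qquad\Psi(1)<\infty.\tag{3.1}$$

We first show that $\Phi(h)$ is finite for each allocation. In the independent case, this follows directly from (B′). Under (B), if $\|h\|_1<1$, we enlarge $h_u$ by adding

$$\Big(1-\sum_{u'}h_{u'}\Big)\Big(p_u-\int h_u\,\mathrm d\nu\Big)\Big/\big(1-\|h\|_1\big).$$

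We may thus assume that both constraints are equalities, the first holding $\nu$-almost everywhere. Then $g(x)h_{\lfloor y\rfloor}(x)$ is the density of some $\mu'\in\mathcal C(\nu,p)$, and $\Phi(h)=J(\mu')<\infty$.

Suppose that the limit in (3.1) is not zero. Then there are $\eta>0$ and allocations $h^{(l)}$ with $\|h^{(l)}\|_1\le2^{-l}$ and $\Phi(h^{(l)})\ge\eta$. For every $u$, we have $h_u^{(l)}\to0$ $\nu$-almost everywhere. Since $0\le(a+a')^\alpha-a'^\alpha\le a^\alpha$ for $a,a'\ge0$, dominated convergence gives

$$\Phi(H+\theta h^{(l)})-\theta^\alpha\Phi(h^{(l)})\to\Phi(H)\quad\text{as}\quad l\to\infty\tag{3.2}$$

for every allocation $H$ and every $\theta>0$. This is the splitting used by Brezis & Lieb (1983).

Choose $\theta_i$ proportional to $i^{-1/\alpha}$, with $\sum_i\theta_i=1$. Starting from $H^{(0)}=0$, we use (3.2) to choose indices $l_i$ successively so that $H^{(i)}=H^{(i-1)}+\theta_ih^{(l_i)}$ satisfies

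$$\Phi(H^{(i)})\ge\Phi(H^{(i-1)})+\eta\theta_i^\alpha/2 .$$

Each $H^{(i)}$ is an allocation, and so is their increasing limit. Because $\sum_i\theta_i^\alpha=\infty$, the limit has infinite $\Phi$, which is a contradiction. Finally, homogeneity gives $\Psi(1)\le\delta^{-\alpha}\Psi(\delta)$ for $0<\delta<1$, which proves (3.1).

*Step 3: small balls.* We show that, for every $t$ and every Borel set $A\subset\{r_t<1\}$,

$$\int_A\xi_t\,\mathrm d\mu\le C_0\,\Psi(\mu(A)),\tag{3.3}$$

where $C_0$ depends only on $m$ and $n$. Let $\lambda(z)=\omega_x(r_t(z))/(2r_t(z))^m$, which is positive and finite. Partition $A$ into the sets

$$A_{j,u}=\{z\in A:\lfloor y\rfloor=u,\ 2^{j+1}<\lambda(z)\le2^{j+2}\},\qquad j\in\mathbb Z,\ u\in\mathbb Z^n,$$

and write $\mu_{j,u}=\mu(A_{j,u})$ and $\nu_j=\nu\{g>2^j\}$.

Let $E_j$ be the union of all open cubes $Q\subset\mathbb R^m$ with $\nu(Q)>2^{j+1}|Q|$. Each of these cubes satisfies $\nu(Q\cap\{g>2^j\})>2^j|Q|$. The Vitali covering lemma therefore gives

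$$|E_j|\le3^m2^{-j}\nu_j,\qquad\nu(E_j)\le\nu_j+2^j|E_j|\le(1+3^m)\nu_j.\tag{3.4}$$

For $z\in A_{j,u}$, the interior of $B_z(r_t(z))$ lies in $E_j\times(u+(-1,2)^n)$. In particular $x\in E_j$, so

$$\sum_u\mu_{j,u}\le(1+3^m)\nu_j.\tag{3.5}$$

In the independent case, we also have $\mu_{j,u}\le(1+3^m)\nu_jp_u$. We discard all $j$ with $\nu_j=0$.

By Fubini's theorem, (2.6) and (3.4),

$$\int_{A_{j,u}}(2r_t)^d\,\mathrm d\mu\le2^dt\cdot3^n|E_j|\le6^d\,t\,2^{-j}\nu_j .$$

Since $\xi_t=\lambda\,((2r_t)^d/t)^\gamma$, Hölder's inequality yields

$$\int_{A_{j,u}}\xi_t\,\mathrm d\mu\le2^{j+2}\mu_{j,u}^\alpha(6^d2^{-j}\nu_j)^\gamma=4\cdot6^m\,\nu_j\left(\frac{2^j\mu_{j,u}}{\nu_j}\right)^\alpha .$$

Summing, and writing the leading factor $\nu_j$ as an integral, we obtain

$$\int_A\xi_t\,\mathrm d\mu\le4\cdot6^m\sum_u\int\sum_{j:\,2^j<g(x)}\left(\frac{2^j\mu_{j,u}}{\nu_j}\right)^\alpha\nu(\mathrm dx).\tag{3.6}$$

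Now put $C_1=4(1+3^m)$ and

$$h_u(x)=\frac1{C_1}\sum_{j:\,2^j<g(x)}\left(\frac{2^j}{g(x)}\right)^{1/2}\frac{\mu_{j,u}}{\nu_j}.$$

The square-root factors are less than one, and their sum is less than four. Hence $\sum_uh_u\le1$ by (3.5), and $h_u\le p_u$ in the independent case. Also $\int h_u\,\mathrm d\nu\le\sum_j\mu_{j,u}\le p_u$. Thus $h$ is an allocation with $\|h\|_1\le\mu(A)$.

Each term in the definition of $h_u(x)$ is at most the whole sum. Whenever $2^j<g(x)$, it follows that

$$\frac{2^j\mu_{j,u}}{\nu_j}\le C_1\,g(x)h_u(x)\left(\frac{2^j}{g(x)}\right)^{1/2}.$$

The inner sum in (3.6) is therefore at most $(C_1g(x)h_u(x))^\alpha/(1-2^{-\alpha/2})$. So (3.6) is at most $C_0\Phi(h)$, which proves (3.3).

*Step 4: large balls.* Writing $\omega_x(r_t(z))$ as an integral over $x'$ and applying (2.7),

$$\int_{\{r_t\ge1\}}\xi_t\,\mathrm d\mu\le\sum_ut^{-\gamma}\min(p_u,2^mt).\tag{3.7}$$

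The term with index $u$ is at most $2^mp_u^\alpha$ and tends to zero with $t$. By (B′), the sum is bounded and tends to zero.

*Step 5: the limit.* As $t\to0$, we have $\xi_t(z)\to g(x)f(z)^{-\gamma}$ at every regular point. Because $\nu$ has a density, $\omega_x(r)/(2r)^m$ has a finite limit for $\mu$-almost every $z$. Hence $\xi_t\to0$ almost everywhere with respect to the singular part of $\mu$.

By (3.1) and (3.3), the functions $\xi_t\mathbf 1_{\{r_t<1\}}$ are uniformly integrable. Together with (3.7), this gives

$$\lim_{t\to0}t^{-\gamma}F(t)=J(\mu),\qquad\sup_{0<t<1}t^{-\gamma}F(t)\le C_0\Psi(1)+2^m\sum_up_u^\alpha.\tag{3.8}$$

The upper bound in part (iv) follows from lemma 2.1, since $\mathcal E(W^\gamma)\le(k/N)^\gamma$ and $k\le N^\alpha k^\gamma$. The limit in part (iv) follows from lemma 2.1 and (2.5), since $a_k$ is comparable with $k^\gamma$ and hence $k=o(a_kN^\alpha)$.

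Finally, let $k$ be fixed. By (2.5) and (3.8), $N^\gamma\mathcal E(\omega_X(\rho))\to a_kJ(\mu)$. Lemma 2.3 and Fatou's lemma, applied to the non-negative difference $\omega_X(\rho)-\omega_X(\sigma)$, give

$$\liminf_{N\to\infty}N^\gamma\mathcal E\big(\omega_X(\rho)-\omega_X(\sigma)\big)\ge(a_k-c_k)J(\mu).$$

Thus $\limsup N^\gamma\mathcal E(\omega_X(\sigma))\le c_kJ(\mu)$. With lemma 2.1 and part (i), this proves (C) in both cases. ∎

The corresponding statements for $k_y$ and $K_y$ follow by exchanging the two spaces. In common situations, condition (B) takes an explicit form.

**Corollary 3.2.** *Suppose that $\nu$ has density $g$.*

*(i) If $Y$ is bounded,* (B) *holds if and only if $g\in L^{1+\alpha}$.*

*(ii) If $g\in L^{d/m}$,* (B) *holds if and only if $\sum_up_u^\alpha<\infty$.*

*(iii) Condition* (B) *holds if $\mathcal E(g(X)^v)$ and $\mathcal E(\|Y\|^q)$ are finite for some $v>0$ and $q>m$ with*

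$$\frac1v+\frac mq\le\frac dn.\tag{3.9}$$

*For every pair $v,q>0$ violating (3.9), there is a law with these two moments finite and $N^{-\alpha}\mathcal E(k_x)\to\infty$.*

*Proof.* Necessity in (i) and (ii) holds because (B) implies (B′). For $\mu\in\mathcal C(\nu,p)$, put $h_u(x)=P(\lfloor Y\rfloor=u\mid X=x)$. Jensen's inequality on each unit cube gives $J(\mu)\le\sum_u\int g\,(gh_u)^\alpha\,\mathrm dx$. The term with index $u$ vanishes if $p_u=0$, and is at most $\int g^{1+\alpha}$. By Hölder's inequality, it is also at most $\|g\|_{d/m}\,p_u^\alpha$. This proves (i) and (ii).

In (iii), the finiteness of the moments depends only on $\nu$ and $p$. By decreasing $v$, we may assume equality in (3.9). With $w(x,y)=g(x)^v+\|y\|^q$, Hölder's inequality gives

$$J(\mu)\le\left(\iint fw\right)^\alpha\left(\iint g^{d/m}w^{-n/m}\right)^\gamma .$$

The first integral is finite. Since $q>m$, integrating the second over $y$ leaves a constant multiple of $\int g^{d/m+vn/q-vn/m}=\int g^{1+v}$, which is also finite.

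For the last assertion, put $L_j=2^j/j^2$ for $j\ge1$. Spread mass $2^{-j}$ uniformly over $Q_j\times[0,L_j^{1/q}]^n$, where the $Q_j$ are disjoint cubes of volume $2^{-j}L_j^{-1/v}$. Both moments are finite, while $J(\mu)=\sum_j2^{-j}L_j^{\alpha(1/v+m/q)}=\infty$. Now apply theorem 3.1(i). ∎

A positive density condition implies bounded support and a bounded density. We can therefore say exactly what becomes of the theorem of Evans (2008) when independence is dropped.

**Corollary 3.3.** *If $X$ and $Y$ satisfy positive density conditions and $k$ is fixed, then $N^{-\alpha}\mathcal E(k_x)\to c_kJ(\mu)<\infty$, whatever their dependence. Hence $\mathcal E(k_x)=\Omega(N^\alpha)$ if and only if $\mu$ is not singular.*

The limit also describes the total count in a single sample.

**Corollary 3.4.** *Under the hypotheses of theorem 3.1(iv), with $k$ fixed, $N^{-1-\alpha}\sum_ik_x(i)\to c_kJ(\mu)$ in $L^1$.*

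*Proof.* By (2.4) and the binomial variance,

$$\mathcal E|k_x-N\omega_X(\sigma)|\le2k+1+\big(N\mathcal E(\omega_X(\sigma))+k\big)^{1/2}=o(N^\alpha).$$

It is therefore enough to consider the average of the variables $\zeta_i=N^\gamma\omega_{X_i}(\sigma_i)$. Lemma 2.3 and Fatou's lemma give

$$\lim_{M\to\infty}\liminf_{N\to\infty}\mathcal E(\min(\zeta_1,M))\ge c_kJ(\mu)=\lim_{N\to\infty}\mathcal E(\zeta_1).$$

Truncation at a large level $M$ thus causes an asymptotic $L^1$ error that is as small as we please. By the orthant argument of lemma 2.2, a sample point is among the $k$ nearest neighbours of at most $2^dk$ others. Replacing one observation therefore changes at most $1+2^{d+1}k$ of the $\zeta_i$. By the Efron–Stein inequality, the truncated average has variance $\mathcal O(1/N)$. ∎

Condition (B) concerns a whole class, and finiteness of $J(\mu)$ for a single law is not enough. The following example adapts one of Penrose & Yukich (2011). Let $\alpha<\beta<1$, and let $X$ be uniform on $[0,1]^m$ and independent of $Y$. Let $Y$ spread mass proportional to $l^{-1/\beta}$ uniformly over a cube of side $2^{-l}$, for $l\ge1$, with the cubes at mutual distance at least two. Then $J(\mu)<\infty$. However, $r_t\ge1$ on every piece of mass at most $t$, so $F(t)\ge ct^{1-\beta}$ for some $c>0$. By lemma 2.1, $\mathcal E(k_x)=\Omega(N^\beta)$.

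## 4. Scaling exponents

### (*a*) *Gaussian distributions*

Corollary 3.2(ii) applies to every non-degenerate Gaussian law. Let $\Sigma_x$ and $\Sigma_y$ be the marginal covariance matrices. The conditional covariance matrix of $Y$ given $X$ has determinant $\mathrm e^{-2I(X,Y)}\det\Sigma_y$. Integrating (2.1) first over $y$ and then over $x$, we obtain

$$\mathcal E(k_x)\sim\frac{c_k\,(\det\Sigma_y)^{\gamma/2}}{\alpha^{n/2}(1+\alpha)^{m/2}(\det\Sigma_x)^{\alpha/2}}\;\mathrm e^{-\gamma I(X,Y)}\,N^\alpha\quad\text{as}\quad N\to\infty.\tag{4.1}$$

This, with its counterpart for $k_y$, establishes the exponents observed by Evans (2008, table 2). It also shows that, for fixed Gaussian marginals, dependence reduces the leading term by the factor $\mathrm e^{-\gamma I(X,Y)}$.

### (*b*) *Marginal distributions without densities*

For $q\ne1$, put $M_X(q,r)=\mathcal E(\omega_X(r)^{q-1})$. The generalized dimension of order $q$ (Hentschel & Procaccia 1983) is

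$$D_q(X)=\lim_{r\to0}\frac{\log M_X(q,r)}{(q-1)\log r},$$

when the limit exists. The next result has a counterpart for quantization errors, due to Kesseböhmer *et al.* (2023). Its lower bound uses the usual tilting argument of large deviation theory.

**Theorem 4.1.** *Let $X$ and $Y$ be independent. Suppose that $D_{1+s}(X)$ and $D_s(Y)$ exist and lie in $(0,\infty)$ for all $0<s<1$. Then the equation*

$$s=\frac{D_s(Y)}{D_{1+s}(X)+D_s(Y)}\tag{4.2}$$

*has a unique root $s_*\in(0,1)$. For fixed $k$, both $\mathcal E(k_x)$ and $\mathcal E(K_x)$ are $N^{s_*+o(1)}$ as $N\to\infty$.*

*Proof.* Put $\tau(s)=(1-s)D_s(Y)-sD_{1+s}(X)$. By independence,

$$H_r(s):=\mathcal E\big(\omega_X(r)\omega_Z(r)^{s-1}\big)=M_X(1+s,r)M_Y(s,r)=r^{-\tau(s)+o(1)}\quad\text{as}\quad r\to0 .$$

By Hölder's inequality, $\tau$ is convex and $D_s(Y)$ is non-increasing. Since $\omega_X\le1$, the function $sD_{1+s}(X)$ is non-decreasing. Hence $\tau$ is continuous, strictly decreasing and negative near one.

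Cover a fixed bounded set of positive probability by $\mathcal O(r^{-m})$ disjoint cubes $Q$ of side $r$. Then $M_X(1+s,r)\ge\sum_Q\nu(Q)^{1+s}\ge cr^{ms}$ for some $c>0$, so $D_{1+s}(X)\le m$. Thus $\tau$ is positive near zero, and has a unique root $s_*$.

By lemma 2.1 and the moments of the beta distribution, it remains to show that the non-decreasing function $F$ satisfies $F(t)=t^{1-s_*+o(1)}$ as $t\to0$.

Let $s_*<s<1$, and let $R=\|X'-X\|$, where $X'$ has law $\nu$ and is independent of $Z$. Then

$$F(t)=P(\omega_Z(R)\le t)\le t^{1-s}\,\mathcal E\big(\omega_Z(R)^{s-1}\big).$$

Given $X$, the variable $\omega_X(R)$ is uniform. For $0<r<r'\le\infty$, it follows that

$$\mathcal E\big(\omega_Z(R)^{s-1};\,r<R\le r'\big)\le s^{-1}M_X(1+s,r')M_Y(s,r).$$

This bound is finite for small $r$ and $r'=\infty$. It equals $2^{l(\tau(s)+o(1))}$ for $r'=2r=2^{-l}$, which is summable because $\tau(s)<0$. Hence $F(t)=\mathcal O(t^{1-s})$.

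Now let $s<s_*$ be a point at which $\tau$ is differentiable. Put $a=-\tau'(s)>0$ and take $0<\varepsilon<a$. For small $\theta>0$,

$$\mathcal E\big(\omega_X(r)\omega_Z(r)^{s-1};\,\omega_Z(r)>r^{a-\varepsilon}\big)\le r^{-\theta(a-\varepsilon)}H_r(s+\theta),$$

$$\mathcal E\big(\omega_X(r)\omega_Z(r)^{s-1};\,\omega_Z(r)<r^{a+\varepsilon}\big)\le r^{\theta(a+\varepsilon)}H_r(s-\theta).$$

Since $\tau(s\pm\theta)=\tau(s)\mp a\theta+o(\theta)$, we can fix $\theta$ so that both bounds are $o(H_r(s))$ as $r\to0$. Moreover, $H_r(s)\to\infty$. For all small $r$, the event $r^{a+\varepsilon}\le\omega_Z(r)\le r^{a-\varepsilon}$ therefore contributes at least one to $H_r(s)$. With $t=r^{a-\varepsilon}$, we obtain

$$F(t)\ge\mathcal E\big(\omega_X(r);\,\omega_Z(r)\le t\big)\ge r^{(a+\varepsilon)(1-s)}=t^{(1-s)(a+\varepsilon)/(a-\varepsilon)}.$$

Letting $\varepsilon\to0$, and then $s\uparrow s_*$ through points of differentiability, completes the proof. ∎

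Under positive density conditions, the two dimensions are $m$ and $n$, and (4.2) reduces to $s_*=n/(m+n)$.

## 5. Large counts need not be expensive

By theorem 3.1(i), any method that lists the marginal neighbours takes expected time $\Omega(N^{1+\alpha})$ for every non-singular law. Evans (2008) avoids this cost by using a different estimator, which runs in time $\mathcal O(N\log N)$ but has a larger error in his experiments.

Points can, however, be counted without being listed. In a marginal space of dimension $m\ge2$, exact range counting takes time $\mathcal O(N\log^{m-1}N)$ (Bentley 1980), and word operations reduce the exponent to $m-2+1/m$ after sorting (Chan & Pătraşcu 2010). Both bounds exceed $N\log N$ when $m\ge3$. We show that order $N\log N$ suffices in every fixed dimension if a small random error is allowed.

The construction combines range counting in a large base (Bentley & Maurer 1980) with the difference estimator of survey sampling. Counting with additive error in two and three dimensions is studied by Nekrich (2009), and Vollmer & Böhm (2019) approximate mutual information estimates by subsampling. We assign unit cost to arithmetic, comparisons, array access and drawing a uniform index.

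**Theorem 5.1.** *Fix $k$, $m$ and $n$, and let $\hat I$ be the estimator (2.2), formed with either pair of counts. There is a randomized algorithm that runs in time $\mathcal O(N\log N)$ on every sample without ties, and whose output $\tilde I$ satisfies*

$$\mathcal E(\tilde I\mid Z_1,\dots,Z_N)=\hat I,\qquad\operatorname{var}(\tilde I\mid Z_1,\dots,Z_N)\le N^{-2+o(1)}\sum_{i=1}^N\left(\frac1{k_x(i)^2}+\frac1{k_y(i)^2}\right),\tag{5.1}$$

*where the $o(1)$ term does not depend on the sample. If $Z$ has a density $f\in L^{1+\eta}$ and $\mathcal E(\|Z\|^\eta)<\infty$ for some $\eta>0$, then there is $c>0$ such that*

$$\mathcal E\big((\tilde I-\hat I)^2\big)=\mathcal O(N^{-1-c})\quad\text{as}\quad N\to\infty.\tag{5.2}$$

*Proof.* For fixed $k$ and $d$, the $k$ nearest neighbours of all points can be found in time $\mathcal O(N\log N)$ (Vaidya 1989; Callahan & Kosaraju 1995). We describe the computation in the $X$-space, writing $\kappa_i$ for $k_x(i)$ or $K_x(i)$. The $Y$-space is treated in the same way, with independent random choices.

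*Step 1: approximate counts.* Replace each coordinate by its rank in $\{0,\dots,N-1\}$. By binary search and inclusion–exclusion, each $\kappa_i$ is a known constant plus a signed sum of $2^m$ corner counts. A corner count is the number of points lying strictly below a given vector of $\{0,\dots,N\}^m$ in every coordinate. Put

$$T=\lceil(\log N)^{1/m}\rceil,\qquad L=\lceil(N+1)^{1/T}\rceil,\qquad\Delta=(2TL)^m=N^{o(1)},$$

and write all coordinates with $T$ digits in base $L$.

For $e\in\{1,\dots,T\}^m$, let the *cell* of a vector consist of the first $e_l-1$ digits of each coordinate $l$. Let its *label* consist of the $e_l$th digit of each coordinate $l$. A point lies strictly below a corner if and only if, for some $e$, they have the same cell and the label of the point is strictly smaller in every coordinate. This $e$ is unique, because it records the first digits at which they differ.

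For each $e$, radix sorting groups all points and corners by cell in time $\mathcal O(N)$. For a cell containing at least $L^m$ points, we tabulate the cumulative counts of the $L^m$ labels, in time proportional to the number of points in the cell. Each corner in that cell reads its contribution from the table. A corner in any other cell stores a pointer to the list of its fewer than $L^m$ points. The total time is $\mathcal O(T^mN)=\mathcal O(N\log N)$.

Ignoring the short lists, and truncating the result to $[1,N]$, gives integers $\tilde\kappa_i$ with $|\tilde\kappa_i-\kappa_i|\le\Delta$. Scanning the lists recovers any one $\kappa_i$ exactly in time $\mathcal O(\Delta)$.

*Step 2: correction by sampling.* Tabulate $\psi(1),\dots,\psi(N)$ using $\psi(j+1)=\psi(j)+1/j$. Draw $M=\lceil N/\Delta\rceil$ independent uniform indices $i_1,\dots,i_M$, and compute

$$\frac1N\sum_{i=1}^N\psi(\tilde\kappa_i)+\frac1M\sum_{l=1}^M\big(\psi(\kappa_{i_l})-\psi(\tilde\kappa_{i_l})\big).\tag{5.3}$$

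This takes time $\mathcal O(N)$, and has conditional mean $N^{-1}\sum_i\psi(\kappa_i)$.

The difference $|\psi(\kappa_i)-\psi(\tilde\kappa_i)|$ is at most $2\Delta/\kappa_i$ when $\kappa_i\ge2\Delta$, and is always at most $1+\log N$. In both cases, it is at most $2\Delta(1+\log N)/\kappa_i$. The conditional variance of (5.3) is therefore at most

$$4\Delta^3(1+\log N)^2N^{-2}\sum_i\kappa_i^{-2}.$$

We define $\tilde I$ by substituting (5.3) and its counterpart for $Y$ into (2.2). Since $\kappa_i\ge k_x(i)$, this proves (5.1).

*Step 3: small counts are rare.* By (5.1) and symmetry, (5.2) will follow if $\mathcal E(1/k_x)$ is *polynomially small*, that is, of order $N^{-c'}$ for some $c'>0$. We may assume that $\eta\le1$. Fix $0<\delta<\alpha/(n+1)$, and put

$$r=N^{-1/d+\delta},\qquad r'=N^{-1/d-(n+1)\delta/m}.$$

Then $r'\le r\le1$. Both $Nr^d$ and $Nr'^m$ are positive powers of $N$, while $Nr'^mr^n=N^{-\delta}$. Let $S_i$ and $S_i'$ be the numbers of observations, including the $i$th, in $B_{Z_i}(r)$ and $B_{X_i}(r')$, respectively.

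For $R\ge1$, cover $[-R,R]^d$ by at most $(3R/r)^d$ cubes of side $r$. The sum of $1/S_i$ over the observations in any one cube is at most one. Hence

$$\mathcal E(1/S_1)\le R^{-\eta}\,\mathcal E(\|Z\|^\eta)+\frac{(3R)^d}{Nr^d}.$$

Taking $R$ to be a small power of $N$ shows that $\mathcal E(1/S_1)$ is polynomially small. So is $P(\rho>r)=P(S_1\le k)\le k\,\mathcal E(1/S_1)$. The same argument in $\mathbb R^m$ shows that $\mathcal E(1/S_1')$ is polynomially small.

Let $A$ be the event that another observation lies in $B_X(r')\times B_Y(r)$, and let $\chi$ be the uniform density on $[-r',r']^m\times[-r,r]^n$. The union bound, the inequality $\min(1,a)\le a^\eta$, and the inequalities of Hölder and Young give

$$P(A)\le(2^dN^{-\delta})^\eta\int f\,(f*\chi)^\eta\le(2^dN^{-\delta})^\eta\,\|f\|_{1+\eta}^{1+\eta}.$$

If $\rho\le r$ and $A$ does not occur, then $\sigma>r'$, and hence $k_x\ge S_1'$. Thus

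$$\mathcal E(1/k_x)\le P(\rho>r)+P(A)+\mathcal E(1/S_1'),$$

which is polynomially small. ∎

## 6. Conclusion

For continuously distributed coordinates, the lower bound of Evans (2008) holds for every joint law that is not singular. Condition (B) determines exactly when an upper bound of the same order holds throughout a class $\mathcal C(\nu,p)$, and the normalized expected count then has the limit (1.2). For independent vectors with positive, finite generalized dimensions, the exponent is the root of (4.2). Under the integrability conditions of theorem 5.1, the original estimator can be reproduced in time $\mathcal O(N\log N)$ with an added mean squared error of $o(1/N)$.

Some questions remain. We have not characterized the individual laws that satisfy (1.2). For growing $k$, we have identified the limit for $K_x$ but not for $k_x$. The constants in the algorithm grow exponentially with the dimension, and we have not measured its performance at practical sample sizes.
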